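\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Weighted Kolmogorov-Smirnov test:\\ Accounting for long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the probability that a long-memory sample of size $N$ passes a goodness-of-fit test designed for independent data. The observations are noisy functions of a stationary Gaussian sequence with correlations of order $n^{-\gamma}$, where $0<\gamma<1$ and $1/\gamma$ is not an integer. We assume a regular spectral density and linear independence of the first $m=\lfloor1/\gamma\rfloor$ Hermite coefficients of the empirical distribution. We prove a local limit theorem for the empirical process on the scale $N^{-1/2}$, in which the anomalous exponent $\kappa=\frac12\sum_{j\le m}(1-j\gamma)$ appears. For the variance-weighted Kolmogorov-Smirnov statistic on the quantiles $[N^{-\beta},1-N^{-\beta}]$, $0<\beta<1$, the probability of staying below $k$ is asymptotic to a positive constant times $N^{-\beta\theta_0(k)-\kappa}$, where $\theta_0$ is the exponent of the independent case. The exponent remains valid at $\beta=1$ when $k\ge1$. For $\beta<1$, removing $m$ functions that do not depend on the correlations restores the independent law asymptotically.
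\end{abstract}

\maketitle

\section{Introduction and motivation}

A goodness-of-fit (GoF) test compares the empirical distribution of $N$ observations with a proposed law. For independent data, the Kolmogorov-Smirnov (KS) test does so on the scale $N^{-1/2}$ and has a universal null distribution. Dividing by the local standard deviation \cite{AD} gives the tails the same weight as the center. Chicheportiche and Bouchaud \cite{CB12} solved the Gaussian form of this weighted test as a problem of survival in an expanding cage \cite{KR}. When the quantiles in $[a,1-a]$ are used, the probability that the statistic stays below $k$ behaves as $\widetilde A(k)a^{\theta_0(k)}$. For $a=1/N$ this is a power law in the sample size. They closed by asking what becomes of this law for dependent observations, such as the stochastic volatility series of their earlier work \cite{CB11}.

Volatility has long memory, as do many hydrological records. For such data the Gaussian picture breaks down. Dehling and Taqqu \cite{DT} showed that the empirical process is typically much larger than in the independent case, and is then a random multiple of one fixed function. Tests calibrated for independence therefore reject a true simple hypothesis with probability tending to one \cite{BG}. Later work gives higher-order expansions \cite{HH,KoulS}, the behavior of the far tails \cite{HJ,KulikS}, and tests that are rescaled or filtered \cite{Taufer,Angelini}. These results concern typical samples. The law of Ref.~\cite{CB12} concerns a fixed threshold $k$, which under long memory is respected only by rare samples. We know of no earlier determination of the probability of this event, even on the logarithmic scale and for the unweighted test.

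We solve this problem for noisy functions of a Gaussian sequence with correlations of order $n^{-\gamma}$, $0<\gamma<1$, $1/\gamma\notin\mathbb N$, under the spectral and nondegeneracy hypotheses (H1) and (H2) below. The answer is governed by
\begin{equation}\label{eq:kappa}
\kappa=\frac12\sum_{j=1}^{m}(1-j\gamma),\qquad m=\lfloor 1/\gamma\rfloor .
\end{equation}
The leading term of Dehling and Taqqu accounts only for $j=1$. The full exponent changes slope at each $\gamma=1/j$, and grows like $1/(4\gamma)$ as $\gamma\to0$.

Theorem~\ref{th:llt} is a local limit theorem for the whole empirical process. It gives the asymptotic probability, constant included, of a wide class of symmetric convex acceptance regions, which may vary with $N$. Theorems~\ref{th:weighted} and \ref{th:edge} deduce the law of the weighted test. Theorem~\ref{th:repair} gives a modified test that can be run with the critical values of the independent case.

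\section{Empirical cumulative distribution of a long-memory sample}

Let $(\xi_n)$ be a stationary centered Gaussian sequence of unit variance, with
\[
r(n)=\E[\xi_0\xi_n]=\frac1{2\pi}\int_{-\pi}^{\pi}\e^{in\lambda}f(\lambda)\,d\lambda .
\]

\smallskip\noindent\textbf{(H1)} $r(n)\sim c_0n^{-\gamma}$ with $c_0>0$, $0<\gamma<1$ and $1/\gamma\notin\mathbb N$. The density $f$ is continuous away from $0$, and $f(\lambda)\ge c|\lambda|^{\gamma-1}$ for some $c>0$.

\smallskip\noindent
Fractional Gaussian noise and fractionally integrated white noise satisfy (H1) at these values of $\gamma$. The observations are $X_n=g(\xi_n,\nu_n)$, where $g$ is measurable and the $\nu_n$ are independent, identically distributed and independent of $\xi$. Their marginal distribution function $F$ is assumed continuous, so that $U_n=F(X_n)$ is uniform. The empirical process is
\[
y_N(u)=\frac1{\sqrt N}\sum_{n=1}^N\big(\mathbf 1_{\{U_n\le u\}}-u\big),\qquad 0\le u\le1 .
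\]

Let $H_j$ be the monic Hermite polynomials and $h_j=H_j/\sqrt{j!}$. For $j\ge1$ put
\[
e_j(u)=\E[h_j(\xi_1)\mid U_1=u],\qquad J_j(u)=\int_0^ue_j=\E\big[\mathbf 1_{\{U_1\le u\}}h_j(\xi_1)\big].
\]
The $e_j$ lie in the space $\mathcal H$ of functions in $L^2[0,1]$ with zero mean. We write $\|\cdot\|$ for its norm and $\bar\delta(u)=\int_0^u\delta$. Conditional expectation is a contraction, so for $p\ge2$
\begin{equation}\label{eq:ej}
\Big\|\sum_jc_je_j\Big\|^2\le\sum_jc_j^2,\qquad \|e_j\|_p\le\|h_j\|_p\le(p-1)^{j/2}.
\end{equation}

\smallskip\noindent\textbf{(H2)} The functions $J_1,\dots,J_m$ are linearly independent.

\smallskip\noindent
For a Gaussian copula, $U_n=\Phi(\xi_n)$, the $e_j$ are orthonormal and (H2) holds. It also holds for log-normal volatility, $X_n=\e^{s\xi_n}\nu_n$ with $s\neq0$ and $\nu_n$ standard normal. Indeed, if a polynomial $P$ satisfies $\E[P(\xi_1)\mid X_1]=0$, then testing against $|X_1|^t$ gives $\E[P(\xi_1)\e^{st\xi_1}]=0$ for all $t>0$, whence $P=0$.

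\subsection*{Limit properties}

Let $\chi$ be the stationary generalized Gaussian process on $\R$ with covariance $c_0|t|^{-\gamma}$. Its Wick powers exist for $j\le m$. Put
\[
Y^\infty_j=\frac1{\sqrt{j!}}\int_0^1{:}\chi(t)^j{:}\,dt,\qquad 1\le j\le m .
\]
We use the following known result. Let $(\eta_n)$ be a stationary standard Gaussian sequence with covariance $r_\eta(n)\sim\rho^{-2}c_0n^{-\gamma}$, and let $s_j=N^{-1/2}\sum_{n\le N}h_j(\eta_n)$. Then, jointly in law,
\begin{equation}\label{eq:known}
Y_j:=\rho^jN^{-(1-j\gamma)/2}s_j\to Y_j^\infty\quad(j\le m),\qquad
s_j\to\Big(\sum_{n\in\mathbb Z}r_\eta(n)^j\Big)^{1/2}Z_j\quad(j>m),
\end{equation}
where the $Z_j$ are standard normal and independent of each other and of $Y^\infty$. The two limits are those of Refs.~\cite{DM,Taqqu} and \cite{BM}. Joint convergence and independence are established in Refs.~\cite{BT,NNP}.

We denote by $y$ the Brownian bridge, and by $y^\circ$ the centered Gaussian process with covariance
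\begin{equation}\label{eq:ycirc}
\min(u,v)-uv+\sum_{j>m}v_jJ_j(u)J_j(v),\qquad v_j=\sum_{n\ne0}r(n)^j .
\end{equation}
This is the usual short-memory covariance with its $m$ divergent terms deleted.

\subsection*{Norms over processes and the weighted test}

The variance-weighted statistic is
\[
K_N(a)=\sup_{a\le u\le1-a}\frac{|y_N(u)|}{\sqrt{u(1-u)}},
\]
and $K(a)$ denotes the same functional of $y$. In the time $\frac12\ln\frac u{1-u}$, the weighted bridge is a stationary Ornstein-Uhlenbeck process, observed for a duration $T=\ln\frac{1-a}a$. Hence \cite{CB12}
\begin{equation}\label{eq:OU}
\PP[K(a)\le k]=\widetilde A(k)\,\e^{-\theta_0(k)T}+\sum_{i\ge1}\widetilde A_i(k)\,\e^{-\theta_i(k)T}.
\end{equation}
Here $\theta_0<\theta_1<\dots$ are the Dirichlet eigenvalues of $-\partial_z^2+z\partial_z$ on $(-k,k)$. They are continuous in $k$, and $\theta_i\ge i$ by domain monotonicity. The coefficients are nonnegative, their sum is at most $1$, and $\widetilde A(k)>0$.

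For a fixed $\beta\in(0,1)$ we also use the norm
\[
\|\omega\|_N=\sup_u\frac{|\omega(u)|}{\sigma_N(u)},\qquad \sigma_N(u)^2=u(1-u)+N^{-\beta}.
\]
An event holds with \emph{overwhelming probability} if its complement has probability $O(N^{-p})$ for every $p$. Constants $c,C$ do not depend on $N$. We write $T_\rho$ for the Ornstein-Uhlenbeck semigroup, which multiplies the $j$th Wiener chaos by $\rho^j$. Nelson's inequality \cite{Janson} states that $\|T_\rho\Psi\|_p\le\|\Psi\|_q$ when $\rho^2(p-1)\le q-1$.

\section{The shifted Brownian bridge: Law of the supremum}

Given a slow component of $\xi$, the observations are independent, and $y_N$ is close to a Gaussian bridge shifted by a random drift. The analogous splitting for volatility models is used in Ref.~\cite{KulikS}. To pass the test, $m$ coordinates of the drift must be of order one, although they are typically of order $N^{(1-j\gamma)/2}$. The proof has three parts: (i) a Gaussian approximation accurate enough for polynomially rare events; (ii) estimates for shifted bridges that are uniform in the cage; and (iii) a local limit theorem for the drift, including the positivity of the limiting density at the origin. We assume (H1) and (H2) throughout this section.

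\subsection*{Freezing the slow component}

Choose $\rho\in(0,1)$ with $1-\rho^2\le\frac12\inf f$. We may then write
\[
\xi_n=\rho\,\eta_n+\sqrt{1-\rho^2}\,\zeta_n ,
\]
where $\zeta$ is standard white noise and $\eta$ is an independent stationary standard Gaussian sequence. Its covariance is $r(n)/\rho^2$ for $n\neq0$, and its spectral density satisfies $f_\eta(\lambda)\ge c|\lambda|^{\gamma-1}$.

Let $G_0(u|z)=\PP[U_1\le u\mid\xi_1=z]$. Given $\eta$, the $U_n$ are independent, with distribution functions $G_n(u)=G(u|\eta_n)$, where
\[
G(u|z)=T_\rho G_0(u|\cdot)(z)=u+\sum_{j\ge1}\rho^jJ_j(u)h_j(z).
\]
Therefore
\begin{equation}\label{eq:split}
y_N=B_N+\bar\delta,\qquad B_N(u)=\frac1{\sqrt N}\sum_{n\le N}\big(\mathbf 1_{\{U_n\le u\}}-G_n(u)\big),\qquad \delta=\sum_{j\ge1}\rho^js_je_j .
\end{equation}
Let $B$ be the centered Gaussian process with covariance
\[
\min(u,v)-uv-\sum_{j\ge1}\rho^{2j}J_j(u)J_j(v).
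\]
Its derivative has covariance operator $1-Q$ on $\mathcal H$, where $Q=\sum_j\rho^{2j}e_j\otimes e_j$. By (\ref{eq:ej}), $Q$ has finite trace and $0\le Q\le\rho^2$. If the $Z_j$ are independent standard normals, independent of $B$, then $B+\sum_j\rho^jZ_jJ_j$ is a Brownian bridge.

\begin{lemma}\label{le:mom}
Let $p\ge4$ and $0<\epsilon<1$. For every function $\varphi$, with norms taken under the standard normal law,
\[
\Big\|\sum_{n\le N}\big(\varphi(\eta_n)-\E\varphi\big)\Big\|_p\le C\big(N^{H}\|\varphi\|_{1+\epsilon}+N^{1/2}\|\varphi\|_{2+2\epsilon}+N^{1/p}\|\varphi\|_p\big)
\]
with $H=1-\gamma/2$. If $\varphi$ is orthogonal to $h_1,\dots,h_m$, one may take $H=1/2$.
\end{lemma}

\pf Put $\tau^2=\epsilon/(p-1)$. The subsequence $(\eta_{i+\ell n})_n$ has spectral density $\ell^{-1}\sum_{b=1}^{\ell}f_\eta((\lambda+2\pi b)/\ell)$. Bound $f_\eta$ below by a continuous truncation and compare with a Riemann sum. This shows that the density exceeds $1-\tau^2$ everywhere once $\ell$ is large. Fix such an $\ell$. It suffices to treat each of the $\ell$ subsequences.

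Each can be written $\tau\eta'_n+\sqrt{1-\tau^2}\,\zeta'_n$, with $\zeta'$ white and $\eta'$ an independent standard stationary sequence whose covariance $r'(n)$ is $O(|n|^{-\gamma})$. Given $\eta'$, the summands are independent with means $T_\tau\varphi(\eta'_n)$. By Rosenthal's inequality, the conditionally centered sum has $L^p$ norm at most
\[
C\big(N\|T_\tau(\varphi^2)\|_{p/2}\big)^{1/2}+CN^{1/p}\|\varphi\|_p .
\]
Nelson's inequality gives $\|T_\tau(\varphi^2)\|_{p/2}\le\|\varphi\|_{2+2\epsilon}^2$. For the conditional means, apply it on the Gaussian space of $\eta'$:
\[
\Big\|\sum_n\big(T_\tau\varphi(\eta'_n)-\E\varphi\big)\Big\|_p\le\Big\|\sum_n\big(T_{\sqrt\epsilon}\,\varphi(\eta'_n)-\E\varphi\big)\Big\|_2\le\|\varphi\|_{1+\epsilon}\Big(\sum_{n,n'}|r'(n-n')|^{d}\Big)^{1/2}.
\]
Here $d=1$ in the first case and $d=m+1$ in the second. The last factor is $O(N^H)$. \eop

In particular, let $0\le\varphi\le1$ and $\E\varphi\le M$, with $M\ge1/N$. Taking $p$ large and using Markov's inequality, we get for every $\epsilon>0$
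\begin{equation}\label{eq:conc}
\Big|\frac1N\sum_{n\le N}\varphi(\eta_n)-\E\varphi\Big|\le N^\epsilon\big(N^{-\gamma/2}M+\sqrt{M/N}\big)
\end{equation}
with overwhelming probability. The bound on the probability is uniform in $\varphi$ and $M$.

\begin{lemma}\label{le:couple}
For each $\beta\in(0,1)$ there is $c>0$ with the following property. On an enlarged probability space there is a copy of $B$, independent of $\eta$, such that $\|B_N-B\|_N\le N^{-c}$ with overwhelming probability.
\end{lemma}

\pf Put $b=\min(\gamma,1-\beta)/3$. Choose a grid $0=u_0<\dots<u_d=1$ in $N^{-1}\mathbb Z$ with
\[
u_{i+1}-u_i\le N^{-b/10}\sigma_N(u_i)^2,\qquad d=O(N^{b/10}\ln N).
\]
For $u\le v$, the conditional covariance of $B_N(u)$ and $B_N(v)$ is $N^{-1}\sum_nG_n(u)(1-G_n(v))$. Its mean is the covariance of $B$, and is at most $\min(u,1-v)\le2\sigma_N(u)\sigma_N(v)$. By (\ref{eq:conc}), the covariance matrices of $B_N/\sigma_N$ and $B/\sigma_N$ on the grid thus differ by at most $N^{-b}$ in each entry, with overwhelming probability.

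We use Zaitsev's theorem \cite{Zaitsev} in the following form. A sum of independent centered vectors in $\R^d$, each of length at most $\Lambda$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $Cd^3\exp(-ct/(d^3\Lambda))$. We apply it given $\eta$, with $\Lambda=\sqrt d\,N^{-(1-\beta)/2}$ and $t=N^{-b/2}$.

Next, covariance matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ in operator norm. Replacing the conditional covariance by that of $B/\sigma_N$ therefore moves the Gaussian vector by at most $d\,(dN^{-b})^{1/2}\le N^{-b/4}$, with overwhelming probability. The new vector has a conditional law that does not depend on $\eta$. Extend it to a copy of $B$ independent of $\eta$.

It remains to bound the oscillation within each cell. By (\ref{eq:conc}), with overwhelming probability,
\[
\sum_n\big(G_n(u_{i+1})-G_n(u_i)\big)\le2N^{1-b/10}\sigma_N(u_i)^2\qquad\text{for all }i .
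\]
Bernstein's inequality, given $\eta$, then bounds $|B_N(v)-B_N(u_i)|$ by $N^{-b/30}\sigma_N(u_i)$ at all points $v\in N^{-1}\mathbb Z$ of the cell. By (\ref{eq:conc}) again, $\sum_nG_n$ increases by at most $N^\epsilon$ between consecutive points of $N^{-1}\mathbb Z$. Monotonicity extends the bound, up to a constant, to the whole cell. The process $B$ obeys the same bound, since it is Gaussian with $\Var(B(v)-B(u))\le|v-u|$. Finally $\sigma_N$ varies by a bounded factor in each cell. \eop

\subsection*{A shifted bridge in a cage}

Fix an interval $I$ on which $J_1,\dots,J_m$ are linearly independent. Choose bounded functions $w_i$ with $\int_Iw_iJ_j=\mathbf 1_{\{i=j\}}$ for $i,j\le m$, and put $\Pi\omega=(\int_Iw_i\omega)_{i\le m}$. For a measurable symmetric convex set $\K$ of paths with $\PP[y\in\K]>0$, define
\[
\pi_\K(\delta)=\frac{\PP[B+\bar\delta\in\K]}{\PP[y\in\K]},\qquad\delta\in\mathcal H .
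\]

\begin{lemma}\label{le:cage}
With a constant $C$ independent of $\K$,
\[
\e^{-C\|\delta\|^2}\le\pi_\K(\delta)\le C,\qquad|\pi_\K(\delta_1)-\pi_\K(\delta_2)|\le C\|\delta_1-\delta_2\| .
\]
If $|\Pi\omega|\le C_0$ on $\K$, then $\pi_\K(\delta)\le C'\e^{-|\Pi\bar\delta|}$, where $C'$ depends on $\K$ only through $C_0$.
\end{lemma}

\pf Let $(\lambda_i,f_i)$ be the eigenpairs of $Q$, and let $\delta^*=(1-Q)^{-1}\delta$. The law of $B+\bar\delta$ has the following density with respect to that of $y$:
\begin{equation}\label{eq:RN}
L_\delta(y)=\prod_i(1-\lambda_i)^{-1/2}\exp\Big\{-\sum_i\frac{\lambda_i\,(\int f_i\,dy)^2}{2(1-\lambda_i)}+\int\delta^*dy-\frac{\langle\delta,\delta^*\rangle}2\Big\}.
\end{equation}
Thus $\pi_\K(0)\le\prod_i(1-\lambda_i)^{-1/2}<\infty$. Anderson's inequality \cite{Bogachev} says that translating a centered Gaussian measure cannot increase the mass of a symmetric convex set. It gives $\pi_\K(0)\ge1$, because $y$ is $B$ plus an independent process. Combined with the Cameron-Martin formula, it also gives
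\begin{equation}\label{eq:subg}
\E[\e^Z\mid B\in\K]\le\e^{\Var Z/2}
\end{equation}
for every centered variable $Z$ jointly Gaussian with $B$. The same holds with $y$ in place of $B$.

Write $\pi_\K(\delta)=\pi_\K(0)\e^{-V(\delta)}$ and $Z=\int\delta^*dB$, so that $\Var Z=\langle\delta,\delta^*\rangle\le\|\delta\|^2/(1-\rho^2)$. The Cameron-Martin formula reads
\[
V(\delta)=\tfrac12\Var Z-\ln\E[\e^Z\mid B\in\K].
\]
By (\ref{eq:subg}) and Jensen's inequality, $0\le V\le\frac12\Var Z$. This proves the first pair of bounds.

The logarithm of a Laplace transform is convex. Along any line of unit speed we therefore have $V''\le C$. Together with $V\ge0$ this implies $V'^2\le2CV$. So $|V'|\e^{-V}$ is bounded, which is the Lipschitz estimate.

Finally let $\Gamma$ be a coordinate of $\Pi B$, with variance $\sigma^2>0$, and let $t$ be the same coordinate of $\Pi\bar\delta$. Then $Z=t\Gamma/\sigma^2+Z'$ with $\Var Z'=\Var Z-t^2/\sigma^2$. On the event $B\in\K$ we have $|\Gamma|\le C_0$. Applying (\ref{eq:subg}) to $Z'$ gives $V(\delta)\ge(t^2-2C_0|t|)/(2\sigma^2)$. Choosing the largest coordinate proves the last claim. \eop

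\subsection*{Pinning the slow modes}

We first need a density bound for the vector $Y$ in (\ref{eq:known}), uniform in $N$. We obtain it by a finite-dimensional form of Malliavin's integration by parts.

Cut $\{1,\dots,N\}$ into $L=m(m+1)$ intervals $I_\ell$ of nearly equal lengths. For $z\in\R^N$, Parseval's identity and the Cauchy-Schwarz inequality give
\[
\Big(\sum_{n\in I_\ell}z_n\Big)^2\le\Var\Big(\sum_nz_n\eta_n\Big)\int_{-\pi}^{\pi}\frac{|\sum_{n\in I_\ell}\e^{in\lambda}|^2}{f_\eta(\lambda)}\,\frac{d\lambda}{2\pi}\le CN^{\gamma}\Var\Big(\sum_nz_n\eta_n\Big).
\]
For a small constant $b>0$ we may therefore write
\[
\eta_n=\eta^0_n+bN^{-\gamma/2}t_\ell\qquad(n\in I_\ell),
\]
where $t_1,\dots,t_L$ are independent standard normals, independent of a Gaussian vector $\eta^0$. For a smooth function $\Psi$ of $\eta$ put
\[
\|\Psi\|_{*q}=\sum_{S\subset\{1,\dots,L\}}\|\partial_S\Psi\|_q,\qquad\partial_S=\prod_{\ell\in S}\frac{\partial}{\partial t_\ell}.
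\]

\begin{lemma}\label{le:osc}
For $q>1$, all large $N$ and all $\vartheta\in\R^m$,
\[
\big|\E[\Psi\,\e^{i\vartheta\cdot Y}]\big|\le C_q(1+|\vartheta|)^{-m-1}\|\Psi\|_{*q}.
\]
\end{lemma}

\pf Put $\mu_{\ell,i}=N^{-1+i\gamma/2}\sum_{n\in I_\ell}H_i(\eta^0_n)$ for $0\le i\le m$. The addition formula for Hermite polynomials gives
\[
N^{-1+j\gamma/2}\sum_{n\in I_\ell}H_j(\eta_n)=\sum_{i=0}^j\binom ji(bt_\ell)^i\mu_{\ell,j-i}.
\]
The left side is bounded in $L^2$, hence in every $L^p$. Solving this triangular system shows that $\mathcal M=1+\max_{\ell,i}|\mu_{\ell,i}|$ is bounded in every $L^p$. Also $\mu_{\ell,0}\ge1/(2L)$.

Given $\eta^0$, we have $\vartheta\cdot Y=\sum_\ell P_\ell(t_\ell)$, with polynomials $P_\ell$ of degree at most $m$. The map from $\vartheta$ to the nonconstant coefficients of $P_\ell$ is triangular. Its diagonal entries are bounded below and its other entries are $O(\mathcal M)$. Some nonconstant coefficient is therefore at least $c|\vartheta|\mathcal M^{-m}$ in size.

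Van der Corput's lemma for polynomials \cite{SW} bounds the integral of $\e^{iP}$ over any subinterval of $[-1,1]$ by $C_m\Lambda^{-1/m}$, where $\Lambda$ is the size of the largest nonconstant coefficient. After rescaling, the primitive $\Theta_\ell(t)=\int_0^t\e^{iP_\ell}$ satisfies
\[
|\Theta_\ell(t)|\le C(1+|t|)\,\mathcal M\,|\vartheta|^{-1/m}.
\]
Integrate by parts once in each $t_\ell$:
\[
\E[\Psi\,\e^{i\vartheta\cdot Y}]=\E\Big[\prod_\ell\Theta_\ell(t_\ell)\cdot\prod_\ell\Big(t_\ell-\frac\partial{\partial t_\ell}\Big)\Psi\Big].
\]
H\"older's inequality gives the bound $C_q|\vartheta|^{-L/m}\|\Psi\|_{*q}$, and $L/m=m+1$. For $|\vartheta|\le1$ the claim is trivial. \eop

Take $\Psi=1$ and use (\ref{eq:known}). By Fourier inversion, $Y^\infty$ has a continuous density, and the densities of $Y$ converge to it uniformly. Let $p_0$ be its value at the origin. For $m=1$ one finds $p_0^2=(1-\gamma)(2-\gamma)/(4\pi c_0)$. For $m\ge2$ the positivity of $p_0$ needs proof, because a large shift of $\chi$ can only push the even Wick powers upward. The argument below is in the spirit of support theorems for Wick powers \cite{TW}.

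\begin{lemma}\label{le:pos}
$p_0>0$.
\end{lemma}

\pf For $t\in\R^m$, let $\omega_t$ be the step function equal to $t_\ell$ on $((\ell-1)/m,\ell/m]$ and to zero elsewhere. The spectral density of $\chi$ is proportional to $|\lambda|^{\gamma-1}$, so $\omega_t$ belongs to its Cameron-Martin space.

Consider first the deterministic polynomial map
\[
\Theta^0_j(t)=\int_0^1H_j\big(\Phi^{-1}(u)+\omega_t(u)\big)\,du,\qquad 1\le j\le m .
\]
It vanishes at $t=0$, and its Jacobian there is invertible. Otherwise a nonzero polynomial of degree less than $m$ would have zero Gaussian integral on each of $m$ disjoint intervals, and hence $m$ roots. Every map of the same degree whose coefficients are close enough to those of $\Theta^0$ therefore has a regular zero.

Split $\chi=\chi_1+\chi_2$ into its frequencies below and above $\Lambda$. The process $\chi_1$ is continuous, with variance $\sigma^2=c\Lambda^\gamma$. The Wick binomial formula gives
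\begin{align*}
\Theta_j(t)&:=\sigma^{-j}\int_0^1{:}(\chi+\sigma\omega_t)^j{:}\\
&=\int_0^1H_j\Big(\frac{\chi_1}\sigma+\omega_t\Big)+\sum_{i=1}^j\binom ji\sigma^{-i}\int_0^1H_{j-i}\Big(\frac{\chi_1}\sigma+\omega_t\Big)\,{:}\chi_2^i{:}\ .
\end{align*}
Let $f_2$ be the spectral density of $\chi_2$. Since $i\gamma<1$, Young's inequality gives
\[
\|f_2^{*i}\|_\infty\le\|f_2\|_{i/(i-1)}^i=C\Lambda^{i\gamma-1}.
\]
Hence $\sigma^{-i}\int_0^1\varphi\,{:}\chi_2^i{:}$ has variance at most $C\|\varphi\|_2^2/\Lambda$ for every fixed $\varphi$.

Fix a small neighborhood of $\Phi^{-1}$ in $L^{2m}[0,1]$, and then take $\Lambda$ large. The process $\chi_1/\sigma$ falls in this neighborhood with positive probability, because the exponentials with frequencies in $[-\Lambda,\Lambda]$ span a dense subspace. Given such a $\chi_1$, Chebyshev's inequality makes all coefficients of $\Theta$ close to those of $\Theta^0$ with probability at least $1/2$. So $\Theta$ has a regular zero with positive probability.

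Finally write $\chi=\chi^0+\sigma\omega_Z$, with $Z$ a nondegenerate Gaussian vector in $\R^m$ independent of $\chi^0$. Given $\chi^0$, the vector $Y^\infty$ is a polynomial in $Z$. Up to a translation and a scaling of coordinates, this polynomial is $\Theta$. Whenever it has a regular zero, the inverse function theorem gives
\[
\liminf_{\epsilon\to0}\epsilon^{-m}\,\PP\big[|Y^\infty|\le\epsilon\mid\chi^0\big]>0 .
\]
Fatou's lemma completes the proof. \eop

We now separate the slow modes from the others:
\[
x=(\rho^js_j)_{j\le m},\qquad\delta=x\cdot e+\delta',\qquad\delta'=\sum_{j>m}\rho^js_je_j,\qquad\delta^\infty=\sum_{j>m}(\rho^{2j}+v_j)^{1/2}Z_je_j .
\]
By (\ref{eq:known}), $\delta^\infty$ is the natural limit of $\delta'$. The linear map from $x$ to $Y$ has determinant $N^{-\kappa}$, and this is the origin of the exponent (\ref{eq:kappa}). Lemma~\ref{le:osc} and Fourier inversion give, for $\Psi\ge0$ and Borel sets $D\subset\R^m$,
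\begin{equation}\label{eq:dens}
\E[\Psi;\,x\in D]\le C_qN^{-\kappa}|D|\,\|\Psi\|_{*q}.
\end{equation}

We apply this bound in two ways. For $j>m$, the variable $s_j$ lies in the $j$th chaos and is bounded in $L^2$, uniformly in $j$ and $N$. Hence $\|\partial_Ss_j\|_{2q}\le Cj^{L/2}(2q-1)^{j/2}$. Taking $q$ close to $1$, we get for every $\epsilon>0$
\begin{equation}\label{eq:sj}
\E[s_j^2;\,x\in D]\le C_\epsilon(1+\epsilon)^jN^{-\kappa}|D| .
\end{equation}

Next, the $i$th coordinate of $\Pi\bar\delta'$ equals $T_\rho\big[N^{-1/2}\sum_n\varphi_i(\eta_n)\big]$. Here $\varphi_i$ is the bounded function $\int_Iw_i(u)G_0(u|\cdot)\,du$ minus its Hermite terms of order at most $m$. The bracket is bounded in every $L^p$ by Lemma~\ref{le:mom}. By Mehler's formula, $\partial_ST_\rho$ is a bounded operator on $L^p$. Thus
\begin{equation}\label{eq:Pi}
\E\big[(1+|\Pi\bar\delta'|^2)^m;\,x\in D\big]\le CN^{-\kappa}|D| .
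\end{equation}

\begin{lemma}\label{le:drift}
Let $\pi_N:\mathcal H\to[0,\infty)$ have bounded Lipschitz constants and satisfy $\pi_N(h)\le C\e^{-|\Pi\bar h|}$ for all $h\in\mathcal H$. Then
\[
N^\kappa\,\E\pi_N(\delta)-p_0\int_{\R^m}\E\pi_N(z\cdot e+\delta^\infty)\,dz\longrightarrow0 .
\]
\end{lemma}

\pf We have $\Pi\bar\delta=x+\Pi\bar\delta'$, so
\[
\pi_N(\delta)\le C(1+|x|^2)^{-m}(1+|\Pi\bar\delta'|^2)^m .
\]
By (\ref{eq:Pi}), the region $|x|>M$ contributes at most $C\int_{|z|>M}(1+|z|^2)^{-m}dz$ to the first term. This is small for large $M$. On $|x|\le M$, discard the modes $j>m'$. By (\ref{eq:ej}), (\ref{eq:sj}) and the Lipschitz bound, the error tends to zero as $m'\to\infty$, uniformly in $N$. Both truncations are also valid in the second term.

Let $s'=(s_j)_{m<j\le m'}$, and let $s^\infty$ be its limit in (\ref{eq:known}). For a fixed vector $\tau$, the function $\Psi=\e^{i\tau\cdot s'}$ has bounded norm $\|\Psi\|_{*2}$. By (\ref{eq:known}), Lemma~\ref{le:osc} and dominated convergence, the density of the complex measure $\E[\Psi;\,Y\in\cdot\,]$ converges uniformly to $\E\,\e^{i\tau\cdot s^\infty}$ times the density of $Y^\infty$.

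The region $|x|\le M$ corresponds to a set of values of $Y$ shrinking to $0$. By L\'evy's continuity theorem, $N^\kappa$ times the law of $(x,s')$, restricted to this region, therefore converges weakly to $p_0\,dz\otimes\operatorname{Law}(s^\infty)$ on $|z|\le M$. Weak convergence of finite measures is uniform over functions with bounded values and bounded Lipschitz constants. \eop

\subsection*{Asymptotic survival rate}

For a set $\K$ of paths, define
\[
\mathcal I(\K)=\int_{\R^m}\PP\Big[y^\circ+\sum_{j\le m}z_jJ_j\in\K\Big]\,dz .
\]
This measure is flat along the $m$ slow modes and Gaussian across them.

\begin{theorem}\label{th:llt}
Assume (H1) and (H2). Let $\K_N$ be measurable symmetric convex sets of c\`adl\`ag functions on $[0,1]$. Suppose that, for large $N$:

(a) $\K_N$ contains $\{\omega:\|\omega\|_N\le k_0\}$, for some fixed $k_0>0$ and $\beta\in(0,1)$;

(b) $\int_I|\omega|$ is bounded on $\K_N$ uniformly in $N$, for some fixed interval $I$ on which $J_1,\dots,J_m$ are linearly independent.

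\noindent Then
\begin{equation}\label{eq:llt}
\PP[y_N\in\K_N]\sim p_0\,N^{-\kappa}\,\mathcal I(\K_N).
\end{equation}
Moreover $p_0>0$, and $\mathcal I(\K_N)/\PP[y\in\K_N]$ is bounded above and below by positive constants.
\end{theorem}

\pf The process $B+\bar\delta^\infty+\sum_{j\le m}\rho^jZ_jJ_j$ has covariance (\ref{eq:ycirc}). Its last sum is absorbed by the integration over $z$. Hence
\begin{equation}\label{eq:I}
\mathcal I(\K)=\PP[y\in\K]\int_{\R^m}\E\pi_\K(z\cdot e+\delta^\infty)\,dz .
\end{equation}
For $\K=t\K_N$ with $t\in[\frac12,2]$, Lemma~\ref{le:cage} bounds this integral above and below by positive constants. This proves the last assertion. Lemmas~\ref{le:pos} and \ref{le:drift} now give, uniformly in such $t$,
\[
\PP[B+\bar\delta\in t\K_N]\sim p_0N^{-\kappa}\mathcal I(t\K_N).
\]

By (a), (\ref{eq:split}) and Lemma~\ref{le:couple}, $\PP[y_N\in\K_N]$ lies between the values of the left side at $t=1\pm N^{-c}/k_0$, up to an error $O(N^{-p})$ for every $p$.

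Apply the Gaussian correlation inequality \cite{Royen} to the window $[N^{-\beta},1-N^{-\beta}]$ and the two end intervals. The window has at least polynomial probability by (\ref{eq:OU}), and each end has probability bounded below by scaling. Thus $\PP[\|y\|_N\le k_0/2]\ge N^{-C}$, and so $\mathcal I(\frac12\K_N)\ge cN^{-C}$. The additive error is therefore negligible.

Finally, $t\mapsto\ln\mathcal I(t\K_N)$ is nondecreasing, and it is concave because Lebesgue and Gaussian measures are log-concave \cite{Bogachev}. It is at least $-C\ln N$ at $t=\frac12$ and at most $C$ at $t=2$. Its slope near $t=1$ is thus $O(\ln N)$. Changing $t$ by $O(N^{-c})$ changes $\mathcal I(t\K_N)$ by a factor $1+o(1)$. \eop

The classical KS and Cram\'er-von Mises acceptance regions satisfy (a) and (b). At any fixed threshold, each of these tests is passed with probability asymptotic to a positive constant times $N^{-\kappa}$. For the variance weight the region changes with $N$, and we obtain the following.

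\begin{theorem}\label{th:weighted}
Assume (H1) and (H2). For each $k>0$ there is $C(k)\in(0,\infty)$ such that, whenever $a\to0$ with $a\ge N^{-\beta}$ for some $\beta<1$,
\[
\PP[K_N(a)\le k]\sim C(k)\,\widetilde A(k)\,a^{\theta_0(k)}N^{-\kappa}.
\]
\end{theorem}

\pf Let $\K_a$ be the acceptance region. It satisfies (a) with $k_0=k/\sqrt3$. It satisfies (b) for a large compact interval $I\subset(0,1)$. In view of (\ref{eq:OU}), (\ref{eq:llt}), (\ref{eq:I}) and the bounds of Lemma~\ref{le:cage}, it suffices to show that
\[
\pi_{\K_a}(\delta)=\E[L_\delta(y)\mid y\in\K_a]
\]
has a limit $\pi^*_k(\delta)$ as $a\to0$, for each $\delta\in\mathcal H$.

By the spectral gap $\theta_1>\theta_0$, the finite-dimensional laws of the conditioned bridge converge. The limit is the Ornstein-Uhlenbeck process conditioned to stay forever in $(-k,k)$, expressed in the variable $u$. So the integrals $\int h\,dy$ converge jointly in law for step functions $h$. By (\ref{eq:subg}), $\E[(\int h\,dy)^2\mid y\in\K_a]\le\|h\|^2$. This extends the convergence to all $h\in\mathcal H$, and to the sum in (\ref{eq:RN}), since $\sum_i\lambda_i<\infty$. The exponential moments (\ref{eq:subg}) make $L_\delta(y)$ uniformly integrable. The limit thus exists, and
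\begin{equation}\label{eq:Ck}
C(k)=p_0\int_{\R^m}\E\pi_k^*(z\cdot e+\delta^\infty)\,dz .
\end{equation}
\eop

\subsection*{Extreme observations and validity at $a=1/N$}

At the cutoff $a=1/N$ chosen in Ref.~\cite{CB12}, the outermost counts are Poissonian and Lemma~\ref{le:couple} no longer applies. The exponent is nevertheless unchanged.

\begin{theorem}\label{th:edge}
Assume (H1) and (H2). For each $k\ge1$,
\[
\PP[K_N(1/N)\le k]=N^{-\theta_0(k)-\kappa+o(1)}.
\]
\end{theorem}

\pf The upper bound follows from $K_N(1/N)\ge K_N(N^{-\beta})$ and Theorem~\ref{th:weighted}, on letting $\beta\uparrow1$.

For the lower bound, fix $0.9<k'<k''<k$ and a small $\epsilon>0$. Put $a=N^{\epsilon-1}$ and $a'=N^{3\epsilon-1}$. Let $D=[0,a]\cup[1-a,1]$, and define $D'$ likewise with $a'$. We graft well-behaved extremes onto a sample that passes the test on $[a,1-a]$.

\emph{A good set of slow components.} Choose $\rho<\rho_1<1$ and $\epsilon_0>0$ with $(1+\epsilon_0)\rho<1$. Let $\Omega$ be the event
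\[
|x|\le1,\qquad\sum_{j>m}\rho_1^{2j}s_j^2\le M,\qquad\max_{n\le N}|\eta_n|\le(1+\epsilon_0)\sqrt{2\ln N}.
\]
By Lemma~\ref{le:pos}, the first condition has probability at least $cN^{-\kappa}$. By (\ref{eq:sj}), the second removes at most $CN^{-\kappa}/M$ of it. For the third, use (\ref{eq:dens}) with $\Psi=\sum_n\cosh(\sqrt{2\ln N}\,\eta_n)$ and $1<q<1+2\epsilon_0$. We have $\|\Psi\|_{*q}\le CN^{1+q}$, while $\Psi\ge\frac12N^{2+2\epsilon_0}$ when the condition fails. So it removes $o(N^{-\kappa})$. For large $M$ we get $\PP[\Omega]\ge cN^{-\kappa}$.

On $\Omega$ the norm $\|\delta\|$ is bounded. Apply Lemma~\ref{le:couple} with $\beta=1-\epsilon$, Lemma~\ref{le:cage} and (\ref{eq:OU}). Outside a subset of $\Omega$ of probability $o(N^{-\kappa})$, they give
\begin{equation}\label{eq:inner}
\PP[K_N(a)\le k'\mid\eta]\ge N^{-\theta_0(k')}.
\end{equation}

There is also $c_1>0$, independent of small $\epsilon$, such that on $\Omega$, for large $N$,
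\begin{equation}\label{eq:edges}
\max_n\PP[U_n\in D'\mid\eta]\le N^{-c_1},\qquad\sqrt N\int_D|\delta|\le N^{-c_1}.
\end{equation}
For the first bound, $\PP[U_n\in D'\mid\xi_n]$ takes values in $[0,1]$ and has mean $2a'$. The Neyman-Pearson lemma therefore gives
\[
\PP[U_n\in D'\mid\eta]\le\Phi\Big(\frac{\rho|\eta_n|+\Phi^{-1}(2a')}{\sqrt{1-\rho^2}}\Big),
\]
and $\Phi^{-1}(2a')\sim-\sqrt{2(1-3\epsilon)\ln N}$. For the second, choose $p>2$ with $\rho\sqrt{p-1}<\rho_1$. By (\ref{eq:ej}), $\|\delta\|_p$ is bounded on $\Omega$, and $\int_D|\delta|\le|D|^{1-1/p}\|\delta\|_p$.

Given $\eta$, the sample has intensity $(N+\sqrt N\delta(u))\,du$. Le Cam's inequality bounds the total variation distance to the Poisson process of that intensity on $D$ by $\sum_n\PP[U_n\in D\mid\eta]^2$. By (\ref{eq:edges}), the points in $D$ are thus within $CN^{\epsilon-c_1}$ of a Poisson process of constant intensity $N$.

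\emph{A Poisson estimate.} Let $n(t)$ be a unit-rate Poisson process, and prescribe an integer within $k'N^{\epsilon/2}$ of $N^\epsilon$. For large $N$, the probability that $n(N^\epsilon)$ takes this value and that $|n(t)-t|\le k''\sqrt t$ on $[1,N^\epsilon]$ is at least $N^{-C_1\epsilon}$, with $C_1$ absolute.

Indeed, the process stays within $0.6$ of $t$ up to a fixed large time with positive probability. On each later interval $[t,2t]$, require it to stay in the cage of width $0.9\sqrt{\cdot}$ and to return to the cage of width $0.1\sqrt{\cdot}$. By the invariance principle, each such step has probability above an absolute constant. Stop so that the endpoints of the last interval have ratio between $2$ and $4$. There the prescribed value has probability at least $cN^{-\epsilon/2}$, by the local limit theorem. The resulting bridge has both ends strictly inside the cage, and it stays inside with probability bounded below.

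\emph{Grafting.} Take two samples $U',U''$, independent given $\eta$. Suppose that $U'$ satisfies $K_N(a)\le k'$. It then has $O(N^{3\epsilon})$ points in $D'$, and its counts in the two halves of $D$ are within $k'N^{\epsilon/2}$ of $N^\epsilon$. Require that $U''$ have the same two counts, that it satisfy the test at threshold $k$ on $D\cap[1/N,1-1/N]$, and that no index have both $U'_n$ and $U''_n$ in $D'$. By the estimates above, this has conditional probability at least
\[
N^{-2C_1\epsilon}-CN^{3\epsilon-c_1}\ge\tfrac12N^{-2C_1\epsilon}
\]
when $\epsilon$ is small.

Now exchange $U'_n$ and $U''_n$ for every $n$ such that one of them lies in $D$. This preserves the joint law given $\eta$. The new first sample has the points of $U''$ in $D$, and those of $U'$ in $D'\setminus D$. It therefore passes the test on $D'$. Outside $D'$ its counting function differs from that of $U'$ by $O(N^\epsilon)$, while $\sqrt{Nu(1-u)}\ge cN^{3\epsilon/2}$. So it satisfies $K_N(1/N)\le k$.

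With (\ref{eq:inner}), this gives $\PP[K_N(1/N)\le k]\ge cN^{-\kappa-\theta_0(k')-2C_1\epsilon}$. Let $\epsilon\to0$ and then $k'\to k$. \eop

\section{Back to GoF testing and conclusion}

Under (H1) and (H2), the law of the weighted test is, for $0<\beta<1$ and every $k>0$,
\begin{equation}\label{eq:final}
\boxed{\ \PP\big[K_N(N^{-\beta})\le k\big]\sim C(k)\,\widetilde A(k)\;N^{-\beta\theta_0(k)-\frac12\sum_{j\le1/\gamma}(1-j\gamma)}\ }
\end{equation}
with $C(k)$ given by (\ref{eq:Ck}). The exponent is a sum of two terms. The first comes from the tails and is the same as for independent data. The second comes from the center and does not depend on $k$. For $\gamma=0.3$ it equals $0.6$, and for $\gamma=0.15$ it equals $1.425$. The leading Hermite term alone would predict $0.35$ and $0.425$.

Since the second term is due to finitely many known functions, it can be removed. The idea is related to the observation that fitting a location and a scale cancels the first Hermite terms \cite{BG}. Fix an integer $m'\ge m$ and define
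\[
\widehat K_N(a)=\inf_{z\in\R^{m'}}\ \sup_{a\le u\le1-a}\frac{\big|y_N(u)-\sum_{j\le m'}z_jJ_j(u)\big|}{\sqrt{u(1-u)}}.
\]

\begin{theorem}\label{th:repair}
Assume (H1), and let $0<\beta<1$. Then
\[
\sup_{k>0}\Big|\PP\big[\widehat K_N(N^{-\beta})\le k\big]-\widetilde A(k)N^{-\beta\theta_0(k)}\Big|\longrightarrow0 .
\]
\end{theorem}

\pf Put $a=N^{-\beta}$. Lemma~\ref{le:couple}, whose proof does not use (H2), lets us replace $y_N$ by $B+\bar\delta$ at a cost $O_P(N^{-c})$. Let $\delta^0=\sum_j\rho^jZ_je_j$ be independent of $B$ and $\eta$, so that $y=B+\bar\delta^0$ is a Brownian bridge. Modulo the span of $J_1,\dots,J_m$, we have $B+\bar\delta=y+\bar h$, where $h=\delta'-\delta^0$.

Choose $p>2$ with $\rho\sqrt{p-1}<1$. By (\ref{eq:ej}), $\E\|h\|_p\le C$. Since $h$ has mean zero, H\"older's inequality gives
\[
\frac{|\bar h(u)|}{\sqrt{u(1-u)}}\le C\|h\|_p\,\min(u,1-u)^{c},\qquad c=\tfrac12-\tfrac1p .
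\]
The same bound holds for each $J_j$, with $\|e_j\|_p$ in place of $\|h\|_p$.

Put $b=\e^{-\sqrt{\ln N}}$. By the Darling-Erd\H os theorem \cite{DE}, in probability,
\[
K(b)\sim\sqrt{\ln\ln N},\qquad K(a)\sim\sqrt{2\ln\ln N},
\]
and $K(a)$ has a continuous limit law on the scale $(\ln\ln N)^{-1/2}$. So with probability tending to one, the weighted maxima of $y$ and of $y+\bar h$ are both attained outside $[b,1-b]$. They then differ by $O_P(b^c)$. Subtracting no further element of the span gives $\widehat K_N(a)\le K(a)+O_P(b^c)$.

Conversely, a best approximation to $y+\bar h$ from the span has weighted norm $O_P(\sqrt{\ln\ln N})$. The span is finite-dimensional, so outside $[b,1-b]$ this approximation has weighted size $O_P(b^c\sqrt{\ln\ln N})$. Hence $\widehat K_N(a)=K(a)+o_P(1/\ln N)$, and the two distribution functions merge uniformly. Finally, the sum over higher modes in (\ref{eq:OU}) is at most $\e^{-T}$, and $\e^{-\theta T}-a^\theta\to0$ uniformly in $\theta\ge0$. \eop

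The functions $J_j$ depend only on the joint law of $(\xi_1,U_1)$. For a Gaussian copula, their span consists of the functions $\Phi'(z)P(z)$ with $z=\Phi^{-1}(u)$ and $P$ a polynomial of degree less than $m'$. The modified test then needs no knowledge of the correlations beyond (H1) and the bound $\gamma>1/(m'+1)$. Its critical values are asymptotically those of Ref.~\cite{CB12} for the same window. The price is that it cannot see deviations lying in this span.

In conclusion, under (H1) and (H2), long memory multiplies the power law of the weighted test by $N^{-\kappa}$ and a constant, and the same factor $N^{-\kappa}$ governs the classical tests. Some cases remain open. We have not treated integer values of $1/\gamma$, where the last slow mode is marginal. At $a=1/N$ we have found the exponent, for $k\ge1$, but not the prefactor. Our limits also come without rates, and these should be studied before the modified test is used on short series.

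\end{document}
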